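# Output Feedback Stochastic MPC without Loss of Feasibility for Plants with Spectral Radius at Most One

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study output feedback stochastic model predictive control (SMPC) of a controllable and observable linear system with nondegenerate Gaussian noise and hard input constraints. The SMPC of Joa, Bujarbaruah and Borrelli uses a Kalman filter and accepts a probability $p_f$ of becoming infeasible at each step. We prove that this loss can be removed by changing only the estimator, provided that the plant has spectral radius at most one and $p_f$ is small enough. Jordan blocks on the unit circle are allowed. If initially feasible, the same MPC with the same tightening then stays feasible forever. Its violation probability, conditioned on the whole history of estimates and inputs, exceeds the design level by at most $p_f^{1-o(1)}$, almost surely and at all times. For bounded state constraints, no such guarantee exists if the spectral radius exceeds one, or if the conditioning includes the raw measurements. The estimator is randomized and in general infinite dimensional.

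## I. Introduction

Stochastic MPC replaces worst-case state constraints by chance constraints [2]. Under Gaussian noise, three requirements are hard to reconcile. The inputs must respect hard bounds. The optimization must remain feasible. The chance constraints should hold given what the controller has observed, and not only on average over all runs.

Existing designs relax at least one of these requirements or change the noise model. The noise is bounded in [3]. The input constraints are probabilistic in [4], [5]. Hard input bounds are treated in [6], [7], without state constraints and without nontrivial Jordan blocks on the unit circle. The recent scheme [8] combines hard input bounds with recursive feasibility, but it needs a Schur stable plant and conditions its chance constraints only on the initial state.

The closest work is that of Joa, Bujarbaruah and Borrelli [1]. They enclose the Kalman estimation error and the Kalman correction in *Uniformly Bounded Confidence Sets* and apply the shrinking tube of [9]. While their MPC is feasible, the chance constraint holds given the estimate. Feasibility can be lost whenever a correction leaves its set, and their bound on the probability of completing a task of length $T$ is $(1-p_f)^{T-1}$.

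This paper treats the estimator as a design variable and determines when the loss of feasibility can be avoided. Under Assumption 1 below, the contributions are as follows.

- If the spectral radius satisfies $\rho(A)\le1$, then for every large $r$ we construct an estimator whose corrections never exceed $r$ standard deviations. Given all its past estimates, its error law is within $e^{-r^2/2+O(r)}$ of the Kalman error law (Theorem 1).
- With this estimator and small $p_f$, the MPC of [1] never loses feasibility and satisfies conditional chance constraints at all times (Theorem 3).
- For any noise level and any input polytope around the origin, conditional chance constraints can be maintained on some bounded set if and only if $\rho(A)\le1$ (Corollary 1). With the Kalman filter as the estimator, they cannot be maintained on any bounded set (Theorem 4).

Estimators with bounded corrections are well known [10], [11]. The difficulty here is to control the conditional error law along *every* history, including very unlikely ones. Managing another party's posterior is the viewpoint of information design [12], [13]. The proof also borrows the alternation of synchronous and reflection couplings from [14], [15], Korobov's controllability function [16], and the use of elapsed time in a Lyapunov function from [17].

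*Notation:* $\oplus$ and $\ominus$ are the Minkowski sum and the Pontryagin difference. $|\cdot|$ is the Euclidean norm and $\mathbb B_r$ is the closed ball of radius $r$. The standard Gaussian law is $\gamma$, its conditioning on $\mathbb B_r$ is $\gamma_r$, and $\delta_x$ is a point mass. We write $M[\xi]=\xi^\top M\xi$ and $\mathbb E[Z;\mathcal A]=\mathbb E[Z1_{\mathcal A}]$. The positive constants $c$ and $L$ may change from line to line.

## II. Problem Setup

### A. System Dynamics, Measurement Model

The system is
$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}
$$
where $x_0\sim\mathcal N(\mu_0,\Sigma_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are independent.

**Assumption 1.** $(A,B)$ is controllable, $(A,C)$ is observable, and $Q,R,\Sigma_0\succ0$.

### B. Estimator

We write the Kalman filter with normalized innovations:
$$
\begin{aligned}
&\hat x_k^{\rm KF}=\hat x_k^-+G_k\epsilon_k,\qquad \hat x_{k+1}^-=A\hat x_k^{\rm KF}+Bu_k,\qquad \hat x_0^-=\mu_0,\\
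&\epsilon_k=(CP_k^-C^\top+R)^{-1/2}(y_k-C\hat x_k^-).
\end{aligned} \tag{2}
$$
Here $G_k=P_k^-C^\top(CP_k^-C^\top+R)^{-1/2}$ and
$$
P_k=P_k^--G_kG_k^\top,\qquad P_{k+1}^-=AP_kA^\top+Q,\qquad P_0^-=\Sigma_0. \tag{3}
$$
The following facts are standard [18]. The innovations and the Kalman errors do not depend on the control law. The $\epsilon_k$ are i.i.d. with law $\gamma$. The error $x_k-\hat x_k^{\rm KF}\sim\mathcal N(0,P_k)$ is independent of $\epsilon_{0:k}$. Finally, $P_k$ converges, $cI\preceq P_k\preceq LI$, $G_k\to G_\infty$, and $\inf_k\|G_k\|>0$.

An *estimator* is a recursion
$$
\hat x_0=\mu_0+n_0,\qquad \hat x_k=A\hat x_{k-1}+Bu_{k-1}+n_k, \tag{4}
$$
whose *correction* $n_k$ is a measurable function of $y_{0:k}$, $u_{0:k-1}$ and independent private randomness. A *controller* chooses $u_k$ as a measurable function of $\hat x_{0:k}$. Its information is $\mathcal G_k=\sigma(\hat x_{0:k})$, which also determines $u_{0:k}$.

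### C. Constraints and Design Specifications

Let $\mathcal X$ be a polyhedron, $\mathcal U$ a polytope, and $p\in(0,1)$. We ask for two properties.

**(D1) Conditional safety.** Almost surely, for all $k\ge0$,
$$
u_k\in\mathcal U,\qquad \mathbb P(x_k\in\mathcal X\mid\mathcal G_k)\ge1-p. \tag{5}
$$

**(D2) No loss of feasibility.** If the MPC is feasible at time $0$, it is feasible at all times.

Property (5) implies the usual closed-loop chance constraint. It also gives the same bound at every finite stopping time of $(\mathcal G_k)$, and given any event that the controller can recognize, such as a long run of saturated inputs.

## III. Constructing Conditional Confidence Sets

**Definition 1 (Conditional Confidence Set).** A set $\mathcal E$ is a conditional confidence set of level $1-p$ for an estimator if $\mathbb P(x_k-\hat x_k\in\mathcal E\mid\mathcal G_k)\ge1-p$ almost surely for all $k\ge0$.

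Let $\Delta_k=\hat x_k^{\rm KF}-\hat x_k$ denote the *gap* to the Kalman filter.

**Theorem 1 (Bounded corrections with nearly Kalman accuracy).** Let Assumption 1 hold and $\rho(A)\le1$. There are constants $L,r_*$ such that, for every $r\ge r_*$, some estimator has corrections $n_k=G_k\zeta_k$ with $|\zeta_k|\le r$ and satisfies
$$
\mathbb E\big[|\Delta_k|+|\Delta_k|^2\mid\mathcal G_k\big]\le e^{-r^2/2+Lr}, \tag{6}
$$
$$
\big|\mathbb P(x_k-\hat x_k\in\mathcal E\mid\mathcal G_k)-\mathcal N(0,P_k)(\mathcal E)\big|\le e^{-r^2/2+Lr}. \tag{7}
$$
Both bounds hold almost surely, for every controller, every $k\ge0$ and every Borel set $\mathcal E$.

**Theorem 2 (Arbitrarily small corrections).** Let Assumption 1 hold and $\rho(A)\le1$. For every neighborhood $\mathcal E^n$ of the origin, there are an estimator with $n_k\in\mathcal E^n$ and a constant $L$ such that $\mathbb E[|x_k-\hat x_k|^2\mid\mathcal G_k]\le L$ almost surely, for every controller and all $k$.

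The rest of this section proves Theorem 1. Theorem 2 is proved in the Appendix.

The idea is as follows. A clipped innovation would reveal that a gap has opened, so an oversized innovation is replaced by a fresh sample from $\gamma_r$. The stable part of the resulting gap decays, but the part on the unit circle must be steered back. Steering biases the corrections, and some histories then make a gap look more likely. We choose the bias so that the posterior weight of a gap, multiplied by its Lyapunov value, does not grow for *any* observed correction.

### A. Gap Dynamics

Let $\mathcal M$ be the real invariant subspace of $A$ for the eigenvalues of modulus one. Let $d$ be its dimension and $\Pi_{\mathcal M}$ the spectral projection onto it. On $\mathcal M$ write $A=Se^J$, where $J$ is nilpotent, $SJ=JS$, and all integer powers of $S$ are uniformly bounded.

Use Jordan coordinates for $J$, so that along each chain $(Jz)^{(1)}=0$ and $(Jz)^{(i)}=z^{(i-1)}$. Write $z=(a,b)$, where the *head* $a=\Pi z\in\mathbb R^m$ collects the first coordinates of the chains. The dilation $\Lambda_s$ multiplies $z^{(i)}$ by $s^{2i-1}$. Thus $\Lambda_s^{-1}J\Lambda_s=s^{-2}J$.

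For corrections $n_k=G_k\zeta_k$, put $z_{k+1}=S^{-k}\Pi_{\mathcal M}\Delta_k$ and $H_k=S^{-k}\Pi_{\mathcal M}G_k$. We track $z_k$ together with a scalar $h_k$ that will bound the stable part of the gap:
$$
\begin{aligned}
z_{k+1}&=e^Jz_k+H_k(\epsilon_k-\zeta_k), & z_0&=0,\\
h_{k+1}&=\vartheta h_k+|\epsilon_k-\zeta_k|+|\epsilon_k-\zeta_k|^2, & h_0&=0.
\end{aligned} \tag{8}
$$

**Lemma 1.** The matrices $H_k$ have the following properties.

**(A1)** There are $L_1,\ell_0$ such that $\|H_k\|\le L_1$ and, for all $k$ and $z$, there is a *plan* $g_{0:\ell_0-1}$, linear in $z$, with
$$
|g_i|\le L_1|z|,\qquad e^{\ell_0J}z=\sum_{i<\ell_0}e^{(\ell_0-1-i)J}H_{k+i}g_i .
$$

**(A2)** There are a basis $f_1,\dots,f_m$ of $\mathbb R^m$ and a function $\ell(\cdot)$ such that, for each $i$ and $\eta>0$, any $\ell(\eta)$ consecutive times include a time $k$ with $\operatorname{dist}(f_i,\Pi H_k\mathbb B_1)\le\eta$.

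*Proof.* Let $\xi^*$ be a left eigenvector of $A$ whose eigenvalue has modulus one. The limit of (3) gives $|\xi^*G_\infty|^2=\xi^*Q\xi>0$. By the Hautus test, $(Se^J,\Pi_{\mathcal M}G_\infty)$ is controllable. Since $G_k\to G_\infty$, the $d$-step controllability matrices that start after some time $k_0$ have uniformly bounded right inverses. This gives (A1) with $\ell_0=k_0+d$, using only the last $d$ entries of the plan.

Since $S$ preserves $\ker\Pi=\operatorname{range}J$, we have $\Pi S=\bar S\Pi$ for some $\bar S$. The pair $(\bar S,\Pi\Pi_{\mathcal M}G_\infty)$ is controllable, so a basis can be chosen among the columns of $\bar S^{-k}\Pi\Pi_{\mathcal M}G_\infty$, $0\le k<m$. The powers of $\bar S$ form a relatively compact group. They therefore return to every neighborhood of the identity with bounded gaps. As $\Pi H_k=\bar S^{-k}\Pi\Pi_{\mathcal M}G_k$, (A2) follows. ∎

**Proposition 1.** Let $H_k$ be any matrices satisfying (A1) and (A2). Let the $\epsilon_k$ be i.i.d. with law $\gamma$, and let $\vartheta\in(0,1)$. For every $r\ge r_*$, one can choose $\zeta_k\in\mathbb B_r$ from $\epsilon_{0:k}$ and private randomness so that (8) satisfies
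$$
\mathbb E\big[|z_k|+|z_k|^2+h_k\mid\zeta_{0:k-1}\big]\le e^{-r^2/2+Lr} \tag{9}
$$
almost surely for all $k$. The constants $L,r_*$ depend only on $J$, $\vartheta$, the dimension of $\epsilon_k$, and the data in (A1) and (A2).

*Proof of Theorem 1 from Proposition 1.* Choose $\vartheta<1$ above the moduli of all stable eigenvalues. The stable part of $\Delta_k$ has norm at most $L\sum_{i\le k}\vartheta^{k-i}|\epsilon_i-\zeta_i|$. This norm and, by Cauchy–Schwarz, its square are at most $Lh_{k+1}$. Since $\mathcal G_k\subseteq\sigma(\zeta_{0:k})$, (9) gives (6).

Given $\epsilon_{0:k}$ and the private randomness, $x_k-\hat x_k$ has law $\mathcal N(\Delta_k,P_k)$. Its total variation distance from $\mathcal N(0,P_k)$ is at most $|P_k^{-1/2}\Delta_k|$. Hence (6) gives (7). ∎

If $d=0$, Proposition 1 is immediate. Set $\zeta_k=\epsilon_k$ when $|\epsilon_k|\le r$, and otherwise draw $\zeta_k$ independently from $\gamma_r$. The event $|\epsilon_k|>r$ is then independent of the sequence $\zeta$, and a Gaussian tail bound gives (9).

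From now on $d\ge1$. All constants depend only on the data listed in Proposition 1. In particular, they do not depend on $r$, on time or on the history.

### B. A Lyapunov Function for the Gap

A *gauge* is a continuous function $\phi$ that is smooth and positive away from the origin and satisfies $\phi(\Lambda_sz)=s\phi(z)$. Let $W=\ln\phi$, and let $W_{aa}$ be its Hessian in the head coordinates. For $\epsilon\sim\gamma$, put $\beta=2\mathbb E[[\epsilon]_1^2;|\epsilon|\le1]$, where $[\epsilon]_1$ is the first coordinate. Define
$$
D(z)=\nabla W(z)\cdot Jz,\qquad \Theta_k(z)=\beta\min_{|e|\le1}W_{aa}(z)[\Pi H_ke]\le0 .
$$
Both functions scale as $s^{-2}$ under $\Lambda_s$.

Select a minimizer $e$, measurably in $z$, that is a unit vector or zero. Define
$$
\mathcal R\epsilon=\epsilon-2(e\cdot\epsilon)\,e\,1_{\{|\epsilon|\le1\}} .
$$
This involution preserves $\gamma$ and the norm, and
$$
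\tfrac12\mathbb E\,W_{aa}(z)[\Pi H_k(\epsilon-\mathcal R\epsilon)]=\Theta_k(z).
$$

**Lemma 2.** There are a gauge $\phi$, an integer $\ell$ and $c_0>0$ such that, with $\bar\Theta_k=\ell^{-1}\sum_{i<\ell}\Theta_{k+i}$,
$$
D(z)+\bar\Theta_k(z)\le-c_0\,\phi(z)^{-2}\qquad\text{for all }z\ne0,\ k\ge0. \tag{10}
$$

*Proof.* See the Appendix. ∎

Set $\Xi_k=\ell^{-1}\sum_{i<\ell}(\ell-1-i)\Theta_{k+i}$, so that $\Xi_{k+1}-\Xi_k=\bar\Theta_k-\Theta_k$. Let $\chi$ be a smooth nondecreasing function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty]$. Put $W_k=\chi(\phi)(W+\Xi_k)$.

Let $M=8d+1$, and let $\omega>0$ be a small number fixed below. Choose $o\in\mathbb R$ with $Me^{2o}\le\omega$. Choose a smooth convex function $\psi$ with $\psi''\le\omega$, with $\psi(u)=Mu$ for $u\ge o$, and with $\psi'=1$ near $-\infty$. For an *age* $t\ge1$, define
$$
V_k(z,t)=\exp\Psi(W_k(z),t),\qquad \Psi(u,t)=\tfrac M2\ln t+\psi\big(u-\tfrac12\ln t\big). \tag{11}
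$$

**Lemma 3.** For a suitable $\omega$, the following hold uniformly in $k$ and $t$.

(i) The function $\ln V_k(\cdot,t)$ is $L$-Lipschitz. Moreover, $V_k(z,1)\le e^{L(1+|z|)}$ and $V_k(z,t)\ge c\,t^2(1+|z|^2)$.

(ii) Let $s=\phi(z)$ be large enough, and put $F(\xi)=V_{k+1}(e^Jz+\xi,t+1)/V_k(z,t)$. Then $|\ln F(\xi)|\le L(1+|\xi|)$ and
$$
F(\xi)=1+\theta\cdot\xi+\tfrac12(\theta\cdot\xi)^2+Y(\xi)+O(s^{-3}e^{L|\xi|}). \tag{12}
$$
Here $|\theta|\le L/s$, and $Y$ is a quadratic polynomial with coefficients $O(s^{-2})$ such that
$$
\mathbb E\,Y\big(H_k(\epsilon-\mathcal R\epsilon)\big)\le-\tfrac12c_0s^{-2}. \tag{13}
$$

*Proof.* (i) The functions $\Theta_k$ are uniformly Lipschitz on compact sets away from the origin. By scaling, the $W_k$ are uniformly Lipschitz, and $W_k\ge\ln\max(1,\phi)-L$. The first two claims follow from $1\le\psi'\le M$.

Convexity gives $\psi(u)\ge\max(Mu,u-L)$. Hence $V_k\ge c\max(1,\phi)^M$ and $V_k\ge c\,t^{(M-1)/2}$. Take the geometric mean of these bounds and use $|z|\le L\max(1,\phi)^{2d-1}$.

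(ii) Write $z=\Lambda_s\hat z$ with $\phi(\hat z)=1$. Then
$$
\Lambda_s^{-1}(e^Jz+\xi)=e^{J/s^2}\hat z+s^{-1}\Pi^\top\Pi\xi+O(s^{-3}|\xi|).
$$
For $|\xi|\le cs$, Taylor expansion of $W$ and the Lipschitz bound on $\Xi_{k+1}$ give
$$
W_{k+1}(e^Jz+\xi)-W_k(z)=\nabla_aW\cdot\Pi\xi+Z(\xi)+O\big(s^{-3}(1+|\xi|)^3\big).
$$
Here $Z(\xi)=D+\bar\Theta_k-\Theta_k+\frac12W_{aa}[\Pi\xi]$, and all coefficients are evaluated at $z$.

The derivative $\partial_t\Psi=(M-\psi')/(2t)$ is nonnegative, and it vanishes unless $1/t<e^{2o-2u}$. For large $s$, the number $\iota=\Psi(W_k(z),t+1)-\Psi(W_k(z),t)$ therefore lies in $[0,\omega s^{-2}]$. In particular $|\ln F(0)|\le L$, and (i) gives the bound on $\ln F$.

Expand $\psi$ at $W_k(z)-\frac12\ln(t+1)$ and exponentiate. This gives (12) for $|\xi|\le cs$, with
$$
\theta=\psi'\,\Pi^\top\nabla_aW,\qquad Y=\psi'Z+\tfrac12\psi''(\nabla_aW\cdot\Pi\xi)^2+\iota .
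$$
For $|\xi|>cs$, the remainder in (12) absorbs all other terms after $L$ is increased.

By (10) and $\psi'\ge1$, the left side of (13) is at most $(-c_0+L_0\omega)s^{-2}$, where $L_0$ does not depend on $\omega$. Take $\omega=c_0/(2L_0)$. ∎

### C. A Step That Is Safe for Every Correction

We describe a randomized map from $\epsilon\sim\gamma$ to $\zeta\in\mathbb B_r$ by writing the joint law as $\mathsf K(d\epsilon|\zeta)\gamma_r(d\zeta)$. The total mass of $\mathsf K(\cdot|\zeta)$ is the density of $\zeta$ relative to $\gamma_r$. Let $\alpha=1-\gamma(\mathbb B_r)$.

Fix $k,z,t$, with $\mathcal R$ and $F$ as above. The *reference rule* outputs $\mathcal R\epsilon$ if $|\epsilon|\le r$, and an independent sample from $\gamma_r$ otherwise. Its output has law $\gamma_r$, and its kernel is
$$
\mathsf K^0(\cdot|\zeta)=(1-\alpha)\delta_{\mathcal R\zeta}+\gamma|_{\{|\epsilon|>r\}}. \tag{14}
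$$

Call a pair $(\pi,\nu)$ of Borel functions on $\mathbb B_r$ *admissible* if $|\pi(\zeta)-1|\le\eta$ and $|\nu(\zeta)-H_k\zeta|\le\eta$ everywhere. For such a pair and $\kappa\in(0,1)$, define
$$
F_0(\zeta)=\int F(H_k\epsilon-\nu(\zeta))\,\mathsf K^0(d\epsilon|\zeta),\qquad F_1(\zeta)=\int F(H_k\epsilon-\nu(\zeta))\,\gamma(d\epsilon),
$$
$$
\lambda=\frac{\kappa+(1-\kappa)\int (F_0/F_1)\,d\gamma_r}{\int(\pi/F_1)\,d\gamma_r},\qquad q=\frac{\lambda\pi-(1-\kappa)F_0}{\kappa F_1}. \tag{15}
$$
The *hedged rule* follows the reference rule with probability $1-\kappa$. Otherwise it outputs an independent sample from $q\,d\gamma_r$. Its kernel is $\mathsf K=(1-\kappa)\mathsf K^0+\kappa q(\zeta)\gamma$, and (15) is chosen so that
$$
\int F(H_k\epsilon-\nu(\zeta))\,\mathsf K(d\epsilon|\zeta)=\lambda\,\pi(\zeta)\qquad\text{for every }\zeta\in\mathbb B_r. \tag{16}
$$

**Lemma 4.** There are constants $\kappa$, $s_0$ and $0<\eta<\min(\frac12,1-\vartheta)$ such that the following hold for all large $r$, all $z$ with $\phi(z)>s_0$, and all admissible pairs.

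(i) The function $q$ is a probability density relative to $\gamma_r$. It satisfies $q\le e^{Lr}$, and it is $e^{Lr}$-Lipschitz in $(\pi,\nu)$ for the supremum norm.

(ii) If $\int\pi\,d\gamma_r=1$ and $\int\pi\nu\,d\gamma_r=0$, then $\lambda\le1$.

*Proof.* Until $\kappa,\eta,s_0$ are fixed, the implied constants do not depend on them. Let $s=\phi(z)$, and let $o_r(1)$ denote a quantity that tends to zero uniformly as $r\to\infty$. Lemma 3 gives $e^{-L(1+|\zeta|)}\le F_1\le e^{L(1+|\zeta|)}$ and $F_1=1-\theta\cdot\nu+O(s^{-2}e^{L|\zeta|})$. Therefore
$$
1/F_1=1+\theta\cdot\nu+O(s^{-2}e^{L|\zeta|}). \tag{17}
$$
The integrals of $e^{L|\zeta|}$ against $\gamma_r$ are bounded uniformly in $r\ge1$.

By (15), $\lambda-1=I\big/\int(\pi/F_1)d\gamma_r$, where
$$
I=\kappa\int\frac{F_1-1}{F_1}d\gamma_r+(1-\kappa)\int\frac{F_0-1}{F_1}d\gamma_r-\int\frac{\pi-1}{F_1}d\gamma_r .
$$
By (12) and (17), $\lambda=1+O(\eta+1/s)$.

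On the atom in (14), the argument of $F$ is bounded by a constant. The other part of (14) contributes at most $\int_{|\epsilon|>r}e^{L(r+|\epsilon|)}d\gamma=o_r(1)$ to $F_0$. Hence $F_0\le1+L/s+o_r(1)$ everywhere. It follows that $q\ge0$ once $\eta$, $1/s$ and $o_r(1)$ are small compared with $\kappa$. The choice of $\lambda$ gives $\int q\,d\gamma_r=1$.

Now assume the hypotheses of (ii), and put $\bar\nu=\int\nu\,d\gamma_r$. By (17), the first integral in $I$ is $-\theta\cdot\bar\nu+O(s^{-2})$. The third is $-\theta\cdot\bar\nu+O(\eta s^{-2})$.

To evaluate the second, let $(\epsilon,\zeta)$ follow the reference rule and put $\xi=H_k\epsilon-\nu(\zeta)$. By (12) and (17), it equals
$$
-\theta\cdot\bar\nu+\mathbb E\big[Y(\xi)+\tfrac12(\theta\cdot\xi)^2+(\theta\cdot\xi)(\theta\cdot\nu)\big]+O(s^{-3}).
$$
The terms in $\bar\nu$ cancel in $I$. The last two terms in the expectation add up to
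$$
\tfrac12(\theta\cdot H_k\epsilon)^2-\tfrac12(\theta\cdot\nu)^2 .
$$
The random vector $\nu(\zeta)$ is within $\eta+o_r(1)$ of $H_k\mathcal R\epsilon$ in $L^2$, and $\mathcal R\epsilon$ has the same law as $\epsilon$. So this difference has mean $O((\eta+o_r(1))s^{-2})$. The same approximation lets us apply (13) to $\mathbb EY(\xi)$. We obtain
$$
I\le s^{-2}\big(-\tfrac12(1-\kappa)c_0+L(\kappa+\eta+1/s+o_r(1))\big).
$$
Fix $\kappa$ small, then $\eta$ and $1/s_0$ much smaller, and take $r$ large. Then $I\le0$ and $q\ge0$.

Finally, $F_0,F_1\le e^{Lr}$ and $F_1\ge e^{-Lr}$. Changing $\nu$ by at most $\varepsilon$ multiplies $F_0$ and $F_1$ by factors in $[e^{-L\varepsilon},e^{L\varepsilon}]$. With (15), this gives the remaining claims of (i). ∎

### D. The Estimator

The private state consists of $z_k$, $h_k$ and a *mode*. The mode is one of the following:

- *locked*, in which case $z_k=0$;
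- *lost*, with an age $t\ge1$;
- *repairing*, with the remainder of a stored plan.

The initial mode is locked. The estimator also maintains the conditional law of its private state given $\zeta_{0:k-1}$. We write $\mathbb E_k$ for the expectation under this law, and put $\bar z_k=\mathbb E_kz_k$ and $\tilde z_k=z_k-\bar z_k$. There are two kinds of steps.

*Hedged step.* If the mode is lost with age $t$ and $\phi(\tilde z_k)>s_0$, apply the hedged rule for $(k,\tilde z_k,t)$. The pair $(\pi,\nu)$ is specified below. The mode remains lost, and the age becomes $t+1$.

*Tracking step.* In all other cases choose a shift $g$. A locked estimator takes $g=0$. A lost one computes the plan (A1) for $z_k$ and takes its first entry. A repairing one takes the next entry of its plan. Then:

- If $|\epsilon_k+g|\le r$, output $\zeta_k=\epsilon_k+g$. The next mode is repairing if entries of the plan remain, and locked otherwise.
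- If $|\epsilon_k+g|>r$, output an independent sample from $\gamma_r$. The next mode is lost with age $1$.

By (A1) and (8), completing a plan does bring $z$ to zero. The kernel of a tracking step is
$$
\mathsf K(\cdot|\zeta)=(1-\alpha)e^{g\cdot\zeta-|g|^2/2}\,\delta_{\zeta-g}+\gamma|_{\{|\epsilon+g|>r\}}. \tag{18}
$$

For any function $\varphi$ of the next private state, Bayes' rule reads
$$
\mathbb E_{k+1}\varphi=\frac{\mathbb E_k\int\varphi\,\mathsf K(d\epsilon|\zeta_k)}{\mathbb E_k\int\mathsf K(d\epsilon|\zeta_k)}. \tag{19}
$$
We use (19) to define $\mathbb E_{k+1}$ for every history.

It remains to choose $(\pi,\nu)$. We take $\nu(\zeta)=H_k\zeta+\bar z^+(\zeta)-e^J\bar z_k$ and require the *consistency conditions*
$$
\pi(\zeta)=\mathbb E_k\int\mathsf K(d\epsilon|\zeta),\qquad \bar z^+(\zeta)=\frac{\mathbb E_k\int z_{k+1}\,\mathsf K(d\epsilon|\zeta)}{\mathbb E_k\int\mathsf K(d\epsilon|\zeta)}. \tag{20}
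$$
They say that $\pi$ is the predictive density of $\zeta_k$ and that $\bar z^+(\zeta_k)=\bar z_{k+1}$. Under (20), $\int\pi\,d\gamma_r=1$ and
$$
\int\pi\nu\,d\gamma_r=\mathbb E_k[H_k\zeta_k+z_{k+1}]-e^J\bar z_k=0 .
$$
Moreover, $\tilde z_{k+1}=e^J\tilde z_k+H_k\epsilon_k-\nu(\zeta_k)$. Thus Lemma 4(ii) applies, and $F(H_k\epsilon_k-\nu(\zeta_k))$ is exactly the factor by which the Lyapunov value changes in a hedged step.

*Proof of Proposition 1.* Let $\tau$ denote any quantity of the form $e^{-r^2/2+Lr}$, and put $\eta'=\eta/(1+\|e^J\|)$. We argue by induction on $k$, with the following hypothesis:

> For $j<k$, (20) has been solved with $|\pi-1|\le\eta$, and $\mathbb E_jh_j\le1$. For $j\le k$, $|\bar z_j|\le\eta'$.

It holds for $k=0$. The constants below use only these bounds, so they do not grow with $k$.

*Step 1: moment bounds at times $j\le k$.* In a tracking step, $|z_j|+|g|\le L$. By (18) and Lemma 4(i), every kernel integrates any fixed exponential $e^{L'|\epsilon|}$ to at most $e^{Lr}$. Define
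$$
\mathsf v_{j,t}=\mathbb E_j[V_j(\tilde z_j,t);\text{ lost with age }t],
$$
and let $\mathsf w_{j,t}$ be the same expectation with an extra factor $h_j$.

Age $1$ arises only from the second term of (18). By Lemma 3(i) and (19),
$$
\mathsf v_{j+1,1}+\mathsf w_{j+1,1}\le2(1+\mathbb E_jh_j)\int_{|\epsilon|>r-L}e^{L(r+|\epsilon|)}\,d\gamma\le\tau .
$$

Age $t+1$ arises only from a hedged step. The factor $\pi(\zeta_j)$ in (16) cancels the denominator of (19), and $\lambda\le1$. Hence, whatever the value of $\zeta_j$,
$$
\mathsf v_{j+1,t+1}\le\mathsf v_{j,t},\qquad \mathsf w_{j+1,t+1}\le\vartheta\,\mathsf w_{j,t}+e^{Lr}\mathsf v_{j,t}.
$$
So $\mathsf v_{j,t}+\mathsf w_{j,t}\le\tau$ uniformly in $j$ and $t$. By Lemma 3(i), $V_j(\tilde z_j,t)\ge ct^2(1+|z_j|^2)$. Summing over the ages gives
$$
\mathbb E_j[1+|z_j|^2+h_j;\text{ lost}]\le\tau\sum_{t\ge1}t^{-2}.
$$

A repairing state has $|z_j|\le L$ and was lost fewer than $\ell_0$ steps earlier. Each step multiplies the posterior integral of $1+h$ over a given set of paths by at most $e^{Lr}$. Consequently,
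$$
\mathbb E_j[1+|z_j|^2+h_j;\text{ not locked}]\le\tau . \tag{21}
$$

A path that is locked at times $j$ and $j+1$ has $\zeta_j=\epsilon_j$, and its posterior weight is multiplied by at most $1/(1-\eta)$. By (21) at times $j$ and $j+1$, all other paths contribute at most $\tau$ to $\mathbb E_{j+1}h_{j+1}$. Therefore
$$
\mathbb E_{j+1}h_{j+1}\le\frac{\vartheta}{1-\eta}\,\mathbb E_jh_j+\tau\qquad(j<k).
$$
Since $\vartheta<1-\eta$, this gives $\mathbb E_kh_k\le\tau$, which is at most $1$ for large $r$. Together with (21), it proves (9) at time $k$.

*Step 2: solving (20) at time $k$.* Consider the Borel pairs $(\pi,\bar z^+)$ with $|\pi-1|\le\eta$ and $|\bar z^+|\le\eta'$. They form a complete metric space for the supremum norm, and each gives an admissible pair $(\pi,\nu)$. The right sides of (20) define a map on this space.

For a locked state, $\int\mathsf K=1$ and $\int|z_{k+1}|\,\mathsf K\le\tau$. For every other state, $\int(1+|z_{k+1}|)\,\mathsf K\le e^{Lr}(1+|z_k|)$. By (21), the image of any pair is within $\tau$ of $(1,0)$.

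The pair enters the kernels only through $q$, and only for lost states. By Lemma 4(i) and (21), the map is $\tau$-Lipschitz. For large $r$, it is therefore a contraction of the space into itself.

Its fixed point is the limit of the iterates started at $(1,0)$, so it is jointly measurable in $\zeta$ and the history. The fixed point has $|\pi-1|\le\eta$ and gives $|\bar z_{k+1}|\le\eta'$. This completes the induction. ∎

## IV. Constraint Tightening

We use the tightening of [1] without modification. Let $\mathcal E^e$ and $\mathcal E^n$ be compact convex sets containing the origin such that
$$
\mathcal N(0,P_k)(\mathcal E^e)\ge1-p_x\ \ (k\ge0),\qquad \mathbb P(G_k\epsilon_k\in\mathcal E^n)\ge1-p_f\ \ (k\ge1).
$$
These are Uniformly Bounded Confidence Sets for the Kalman error and the Kalman correction. They exist because the covariances are bounded.

Let $A_{\rm cl}=A+BK$ be Schur. Put $\hat{\mathcal X}=\mathcal X\ominus\mathcal E^e$, $\mathcal T_0=\{0\}$ and $\mathcal T_{i+1}=\mathcal T_i\oplus A_{\rm cl}^i\mathcal E^n$. Let $\hat{\mathcal X}_f\subseteq\hat{\mathcal X}$ be a closed set with $K\hat{\mathcal X}_f\subseteq\mathcal U$ and $A_{\rm cl}\hat{\mathcal X}_f\oplus\mathcal E^n\subseteq\hat{\mathcal X}_f$. The MPC minimizes a continuous cost over $c_{0:N-1}$ subject to
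$$
\begin{aligned}
&\bar x_0=\hat x_k,\qquad \bar x_{i+1}=A\bar x_i+Bc_i,\qquad \bar x_N\in\hat{\mathcal X}_f\ominus\mathcal T_N,\\
&\bar x_i\in\hat{\mathcal X}\ominus\mathcal T_i,\qquad c_i\in\mathcal U\ominus K\mathcal T_i,\qquad 0\le i<N .
\end{aligned} \tag{22}
$$
It applies the first entry $c_0^\star$ of a measurably selected minimizer.

We need one deterministic fact, proved in [1, proof of Theorem 1] following [9]:

> If (22) is feasible at $\hat x_k$, then it is feasible at $A\hat x_k+Bc_0^\star+n$ for every $n\in\mathcal E^n$.

## V. Controller Properties

**Theorem 3 (Recursive feasibility and conditional chance constraints).** Let Assumption 1 hold and $\rho(A)\le1$. There are constants $p_*,L>0$, depending only on $A,C,Q,R,\Sigma_0$, with the following property. For every $p_f\le p_*$ there is an estimator such that, on the event that (22) is feasible at $k=0$:

1. problem (22) is feasible and $u_k\in\mathcal U$ for all $k\ge0$;
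2. almost surely, for all $k\ge0$,
$$
\mathbb P(x_k\in\mathcal X\mid\mathcal G_k)\ge1-p_x-p_f\exp\big(L\sqrt{\ln(1/p_f)}\big). \tag{23}
$$

*Proof.* Let $r$ be the $(1-p_f)$-quantile of $\mathcal N(0,1)$, and choose $p_*$ so that $r\ge\max(r_*,1)$. For $k\ge1$, the closed convex set $\{\epsilon:G_k\epsilon\in\mathcal E^n\}$ contains $\mathbb B_r$. Otherwise it would lie in a half-space of Gaussian measure less than $1-p_f$.

The estimator of Theorem 1 therefore has $n_k\in\mathcal E^n$ for all $k\ge1$. The first claim follows by induction from the fact stated in Section IV.

Feasibility gives $\hat x_k\oplus\mathcal E^e\subseteq\mathcal X$. By (7), $\mathcal E^e$ is a conditional confidence set of level $1-p_x-e^{-r^2/2+Lr}$. The tail bounds $(2\pi)^{-1/2}e^{-(r+1)^2/2}\le p_f\le e^{-r^2/2}$ then give (23). ∎

**Remark 1.** Multiplying $Q,R,\Sigma_0$ by a common factor $\sigma^2$ leaves $p_*$ and the bound (23) unchanged, because the same $\zeta_k$ can be used. The sets $\mathcal E^e$ and $\mathcal E^n$ scale by $\sigma$. If the origin is interior to $\mathcal X$ and $\mathcal U$, the tightened sets are therefore nonempty for small enough noise.

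The next result shows that the restrictions are necessary.

**Theorem 4 (Limitations).** Let Assumption 1 hold, and let $\mathcal X$ be bounded and $p\in(0,1)$. There are $c\in(0,1)$ and $L$ such that the following hold.

(a) For every $A$ and every causal control law, the probability that $\mathbb P(x_j\in\mathcal X\mid y_{0:j})\ge1-p$ for all $j\le k$ is at most $(1-c)^k$. The same holds with $\hat x^{\rm KF}_{0:j}$ in place of $y_{0:j}$.

(b) If $\rho(A)>1$, every causal and possibly randomized control law with inputs in $\mathcal U$ has $\mathbb P(x_k\in\mathcal X)\le L(1-c)^k$.

(c) For $r\ge1$, every estimator with $n_k\in G_k\mathbb B_r$ has $\sup_k\mathbb E|\Delta_k|\ge e^{-r^2/2-Lr}$. Thus the leading exponent in (6) is optimal.

*Proof.* (a) The conditional law in question is $\mathcal N(\hat x_j^{\rm KF},P_j)$. The inequality therefore confines $\hat x_j^{\rm KF}$ to a fixed ball. Given the past, $\hat x_j^{\rm KF}$ is Gaussian with covariance $G_jG_j^\top$, whose norm is bounded below. So it falls outside that ball with conditional probability at least $c$.

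(b) Let $\xi^*A=\lambda\xi^*$ with $|\lambda|>1$, and put $s_k=|\xi^*x_k|$. Since $\mathcal U$ is bounded, $\mathbb E[e^{-s_{k+1}}\mid\text{past}]\le e^{L_0-|\lambda|s_k}$ for some $L_0>0$. Put $\bar s=(L_0+1)/(|\lambda|-1)$ and $\varphi_k=\min(1,e^{\bar s-s_k})$.

If $s_k\ge\bar s$, then $\mathbb E[\varphi_{k+1}\mid\text{past}]\le\varphi_k/e$. If $s_k<\bar s$, then $\varphi_k=1$, and $s_{k+1}>\bar s+1$ has conditional probability bounded below because $Q\succ0$. Hence $\mathbb E\varphi_k\le(1-c)^k$. The claim follows because $\varphi_k$ is bounded below when $x_k\in\mathcal X$.

(c) Let $e$ be a leading right singular vector of $G_k$. Then
$$
|\Delta_k-A\Delta_{k-1}|\ge\|G_k\|\,(|e\cdot\epsilon_k|-r)_+ .
$$
Take expectations and use $\inf_k\|G_k\|>0$. ∎

**Corollary 1 (The spectral condition is exact).** Let Assumption 1 hold, and let the origin be interior to $\mathcal U$. The following are equivalent.

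(i) $\rho(A)\le1$.

(ii) For every $p\in(0,1)$, some estimator and controller satisfy (5) for some bounded polyhedron $\mathcal X$.

(iii) Some causal control law with inputs in $\mathcal U$ satisfies $\inf_k\mathbb P(x_k\in\mathcal X)>0$ for some bounded $\mathcal X$.

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 4(b).

Assume (i). A stabilizable system with $\rho(A)\le1$ can be globally stabilized by arbitrarily small inputs [19]. So there is a bounded noise-free trajectory $\bar x_k$ that starts at $\mu_0$ and has inputs $c_k\in\frac12\mathcal U$. Apply $u_k=c_k+K(\hat x_k-\bar x_k)$, with $A_{\rm cl}$ Schur. Then $\hat x_k-\bar x_k=\sum_{i\le k}A_{\rm cl}^{k-i}n_i$.

Use Theorem 2 with a ball $\mathcal E^n$ so small that $K(\hat x_k-\bar x_k)\in\frac12\mathcal U$ always. Then $u_k\in\mathcal U$, and $\hat x_k$ is uniformly bounded. The conditional Chebyshev inequality gives (5) for a large enough box. ∎

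## VI. Example

The example in [1] is a double integrator with a noisy position measurement, box constraints and $Q=0.1I$. It satisfies Assumption 1. With the Kalman filter, its MPC eventually becomes infeasible with probability one, by Theorem 4(a).

For this plant $S=I$ and $J=A-I$. The head $a$ is the velocity gap, and $b$ is the position gap. The gauge built in the Appendix has a valley along $a=-(4b)^{1/3}$, where the position gap shrinks by itself. Away from the valley, a lost estimator reverses the sign of small innovations, which lets the velocity gap move. In the valley it can copy the innovations. Once the gap is small, a finite plan removes it exactly.

Theorem 3 applies to this plant for all sufficiently small $p_f$, whenever the tightened problem is initially feasible. We have not evaluated $p_*$, and we make no claim about the particular numerical value of $p_f$ used in [1].

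## VII. Conclusions

Under Assumption 1 and for small $p_f$, the loss of feasibility in output feedback SMPC can be removed by the choice of estimator when $\rho(A)\le1$. Hard input constraints, recursive feasibility and chance constraints conditioned on all estimates and inputs then hold together for all time. For bounded state constraints, the spectral condition cannot be weakened, and some measurement information must be withheld from the controller.

For a Schur stable plant, the estimator is a simple resampling rule. In general it carries a posterior distribution and solves a contraction at each step. A finite-dimensional implementation and practical values of the constants remain open.

## Appendix

### A. Proof of Lemma 2

Use head coordinates in which $f_1,\dots,f_m$ are the unit vectors. Write $Jz=(0,J_1b+B_1a)$. The pair $(J_1,B_1)$ is controllable, and $\Lambda_sB_1=s^3B_1$.

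*Step 1: a stabilizing value for the head.* Following [16], put
$$
M_t=e^{-tJ_1}B_1B_1^\top e^{-tJ_1^\top},\qquad X=\int_0^1(1-t)M_t\,dt\succ0 .
$$
The matrix $\Lambda_sX\Lambda_s=s^2\int_0^{s^2}(s^2-t)M_t\,dt$ has a positive definite derivative in $s$. So the equation $b^\top(\Lambda_sX\Lambda_s)^{-1}b=1$ defines a gauge $s=\phi_1(b)$.

Set $\bar a(b)=-sB_1^\top X^{-1}\Lambda_s^{-1}b$ and $\bar a(0)=0$. This function has degree one under the dilations. Integration by parts gives
$$
J_1X+XJ_1^\top-2B_1B_1^\top=-B_1B_1^\top-\int_0^1M_t\,dt\prec0 .
$$
On $\{\phi_1=1\}$, the gradient $\nabla\phi_1$ is a positive multiple of $X^{-1}b$. By compactness, there are $c_1,c_2>0$ such that
$$
\nabla\phi_1\cdot(J_1b+B_1a)\le-c_2\quad\text{if }\phi_1(b)=1\text{ and }\|a-\bar a(b)\|_\infty\le c_1 .
$$
If there are no $b$ coordinates, put $\phi_1=0$ and $\bar a=0$. Only the second case of Step 2 then occurs.

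*Step 2: a gauge with a dichotomy.* Let $\chi_\varepsilon=\chi(\phi_1/(\varepsilon|a|))$, $\tilde\phi_1=\chi_\varepsilon\phi_1$ and $\tilde a=\chi_\varepsilon\bar a$. Define
$$
\phi=L_2\tilde\phi_1+\sum_{i=1}^mT_i,\qquad T_i=\sqrt{(a_i-\tilde a_i)^2+\varepsilon^2(|a|^2+\tilde\phi_1^2)} .
$$
The cutoff vanishes near $\{b=0,\ a\ne0\}$ and equals one near $\{a=0,\ b\ne0\}$. Hence $\phi$ is a gauge. We claim that for $L_2$ large and then $\varepsilon$ small,
$$
\min\big\{D(z),\ \min_iW_{aa}(z)[f_i]\big\}<0\qquad\text{for all }z\ne0. \tag{24}
$$

First suppose $\|a-\bar a\|_\infty\le c_1\phi_1$, and scale so that $\phi_1=1$. Then $a$ is bounded, and $\chi_\varepsilon=1$ nearby when $\varepsilon$ is small. The derivative of each $T_i$ along $Jz$ is bounded independently of $L_2$ and of $\varepsilon\le1$. Thus $\nabla\phi\cdot Jz\le-L_2c_2+L$, which is negative for large $L_2$. Fix such an $L_2$.

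Now suppose $\|a-\bar a\|_\infty>c_1\phi_1$, and scale so that $|a|+\phi_1=1$. Some index $i$ then has $|a_i-\bar a_i|\ge c$. Wherever $\chi_\varepsilon\ne1$, we have $|a|\ge\frac12$ and $\phi_1+|\bar a|=O(\varepsilon)$. So $\tilde\phi_1-\phi_1$, $\tilde a-\bar a$ and their first two derivatives in $a$ are $O(\varepsilon)$.

Write $\partial=\partial/\partial a_i$. For $j\ne i$, $T_j$ is the norm of a planar vector of length at least $c\varepsilon$, whose first two $\partial$-derivatives are $O(\varepsilon)$. Hence $\partial T_j$ and $\partial^2T_j$ are $O(\varepsilon)$. Also $\partial T_i=\pm1+O(\varepsilon)$ and $\partial^2T_i=O(\varepsilon)$. Since $\phi\le L$,
$$
\partial^2W=\phi^{-2}\big(\phi\,\partial^2\phi-(\partial\phi)^2\big)=\phi^{-2}(-1+O(\varepsilon))<0
$$
for small $\varepsilon$. This proves (24).

*Step 3: averaging and rescaling.* On the compact set $\{\phi=1\}$, the left side of (24) is at most $-c_0$ for some $c_0>0$. Choose $\eta$ so that moving any $f_i$ by at most $\eta$ changes $W_{aa}[f_i]$ by at most $c_0/2$ on this set. Let $\ell=\ell(\eta)$.

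By (A2), each point of this set satisfies $D\le-c_0$ or $\bar\Theta_k\le-\beta c_0/(2\ell)$. Moreover, $D$ is bounded there and $\bar\Theta_k\le0$. So for a large constant $\varsigma$, we have $D+\varsigma^2\bar\Theta_k\le-c_0\phi^{-2}$ on $\{\phi=1\}$, and by scaling everywhere.

Replace $\phi(z)$ by the gauge $\phi(\varsigma z)$. This replaces $D(z)$ by $D(\varsigma z)$ and $\Theta_k(z)$ by $\varsigma^2\Theta_k(\varsigma z)$, which gives (10). ∎

### B. Proof of Theorem 2

If $d=0$, take $n_k=0$. Otherwise divide time into blocks of length $T$, put $\Lambda=\Lambda_{\sqrt T}$, and define
$$
\xi_j=\Lambda^{-1}\sum_{i<T}e^{(T-1-i)J}H_{jT+i}\epsilon_{jT+i},\qquad \bar\Gamma=\frac1T\sum_{i<T}e^{iJ/T}\Pi^\top\Pi e^{iJ^\top/T}.
$$
As $T\to\infty$, $\bar\Gamma$ converges to a controllability Gramian of $(J,\Pi^\top)$, which is positive definite.

The $\xi_j$ are independent Gaussian vectors. Let $\Gamma_j$ be their covariances. Since $\Lambda^{-1}e^{iJ}=e^{iJ/T}\Lambda^{-1}$ and $\|\Lambda^{-1}\|=T^{-1/2}$, we have $\Gamma_j\preceq LI$. Substitute (3) for each $G_kG_k^\top$ and telescope over the block. Because $Q,\Sigma_0\succ0$ and the $P_k$ are bounded, this gives $\Gamma_j\succeq c\bar\Gamma-(L/T)I$.

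For large $T$, the matrices $\Gamma_j^{1/2}$ therefore satisfy (A1) and (A2) with $\ell_0=\ell=1$ and with data independent of $T$. Apply Proposition 1 to these matrices and to $\bar\epsilon_j=\Gamma_j^{-1/2}\xi_j$, with $\vartheta=\frac12$ and $r=r_*$. Denote the resulting variables by $\bar\zeta_j$, $z_j^\circ$ and $h_j^\circ$. The value $r_*$ does not depend on $T$.

Apply no correction during the first block. At time $k=(j+1)T+i$, with $0\le i<T$, apply
$$
n_k=T^{-1/2}S^k\Pi^\top\Pi e^{(T-1-i)J^\top/T}\bar\Gamma^{-1}e^J\Gamma_j^{1/2}\bar\zeta_j\in\mathcal M .
$$
These corrections are causal and have size $O(T^{-1/2})$, so they lie in $\mathcal E^n$ for large $T$. In the coordinates $\Lambda^{-1}z$, their total effect at the end of block $j+1$ is $e^J\Gamma_j^{1/2}\bar\zeta_j$. By induction,
$$
\Lambda^{-1}z_{(j+1)T}=z_{j+1}^\circ+\Gamma_j^{1/2}\bar\zeta_j .
$$

Fix such a $T$, and let $k$ belong to block $j$. Then $\mathcal G_k\subseteq\sigma(\bar\zeta_{0:j-1})$. The part of $\Delta_k$ in $\mathcal M$ is a uniformly bounded linear function of $z_j^\circ$, $\bar\zeta_{j-1}$ and the innovations of block $j$. Those innovations are independent of $\bar\zeta_{0:j-1}$. By (9), this part has a uniformly bounded conditional second moment.

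The stable part receives no corrections. For large $T$, its squared norm is at most $L\sum_{i\le j}2^{-(j-i)}|\epsilon^{(i)}|^2$, where $\epsilon^{(i)}$ stacks the innovations of block $i$. Each $\epsilon^{(i)}$ splits orthogonally into $\bar\epsilon_i$ and a Gaussian remainder independent of all the $\bar\zeta$. Also $|\bar\epsilon_i|^2\le2r_*^2+2|\bar\epsilon_i-\bar\zeta_i|^2$. The bound on $h_j^\circ$ in (9) therefore bounds the conditional mean of this sum.

Finally, $x_k-\hat x_k$ is the sum of $\Delta_k$ and the independent Kalman error, whose covariance is bounded. ∎
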